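# Separation-Preserving Transitions of Clusterings beyond Power Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt, Happach and Zirkelbach showed how to move between two clusterings induced by power diagrams, one exchange of items at a time, while the clusters stay separated and their sizes stay within bounds. Their method rests on linear programming. We ask what remains true when the clusters are only required to have pairwise disjoint convex hulls.

For $n$ items in the plane, no three collinear, we give a polynomial-time algorithm that joins any two such clusterings with $k$ clusters by at most $3n^2/2$ exchanges, with monotone cluster sizes. For the continuous problem, we prove that the space of *all* partitions of a convex polygon into $k$ convex cells of prescribed areas is homotopy equivalent to the configuration space of $k$ points in the plane. In $\mathbb R^3$, deciding whether a transition exists is PSPACE-complete, already for clusters of four items in general position. Further, for a suitable density and suitable prescribed masses, the space of convex partitions of a cube is disconnected.

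## 1 Introduction

A clustering that is in use, such as a distribution of farmland, often cannot be replaced in one step. It has to be changed gradually, and every intermediate clustering has to be usable: its clusters should be separated and have the right sizes. Borgwardt, Happach and Zirkelbach (2020) construct such transitions between *constrained least-squares assignments* (LSAs). These are the clusterings induced by power diagrams (Aurenhammer et al. 1998).

Many well-separated clusterings are not of this kind, and we study transitions between all of them. We first fix the terminology and then turn to earlier work and our contributions.

### 1.1 Pairwise Separable Clusterings and Convex Partitions

Let $X\subset\mathbb R^d$ be a set of $n$ items. A *clustering* $C=(C_1,\dots,C_k)$ is a partition of $X$ into labeled, nonempty clusters.

**Definition 1 (Pairwise Separability).** A clustering is *pairwise separable* if the convex hulls of its clusters are pairwise disjoint.

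These are the separable partitions of Alon and Onn (1999). For an example that is not an LSA, take three segments in a pinwheel, each ending just short of the midpoint of the next, and let their endpoints form three clusters. Every choice of separating lines leaves a hole in the middle.

**Definition 2 (Exchange, Transition).** In a *sequential exchange*, each member of a list of distinct clusters, except the last, passes one of its items to the next. In a *cyclical exchange*, the last also passes an item to the first. A *transition* from $C^s$ to $C^t$ is a sequence of pairwise separable clusterings in which consecutive ones differ by a single exchange, and the size of cluster $i$ always lies between $|C^s_i|$ and $|C^t_i|$.

If initial and target sizes agree, only cyclical exchanges can occur.

The continuous counterpart of a data set is a bounded open convex set $\Omega\subset\mathbb R^d$ with a probability measure $\mu$. We assume that its density $\rho$ is continuous and positive on $\overline\Omega$.

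**Definition 3 (Convex Partitions).** For positive $\alpha_1,\dots,\alpha_k$ with sum $1$, let $\mathcal E(\alpha)$ be the set of tuples $(P_1,\dots,P_k)$ of pairwise disjoint open convex subsets of $\Omega$ with $\mu(P_i)=\alpha_i$. It carries the metric $\sum_i\mu(P_i\triangle P_i')$.

A continuous transition is a path in $\mathcal E(\alpha)$. We write $F(\Omega,k)$ for the *configuration space* of $k$ distinct labeled points in $\Omega$.

### 1.2 Transitions without Power Diagrams

Borgwardt and Viss (2021) study exchanges without any separation requirement. Borgwardt, Happach and Zirkelbach add separation by following the optimum of a linear program as the sites of a power diagram move. A pairwise separable clustering need not have sites, so this approach does not extend.

Two earlier results are closest to our discrete problem.

- Houle et al. (2005) connect any two non-crossing perfect matchings in the plane by linearly many alternating cycles. This corresponds to unlabeled clusters of size two.
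- The preprint *On $k$-crossing-free partition graphs* (2026) treats pairwise separable clusterings under moves of single items, with unrestricted cluster sizes. It proves connectivity in the plane and finds that the situation changes from dimension three on. The contrast between the two dimensions is thus not new here.

With prescribed sizes, a cluster cannot be dissolved and rebuilt elsewhere. Each item it takes has to be compensated by a closed chain of moves, all compatible with each other.

The spaces $\mathcal E(\alpha)$ arise in the Nandakumar–Ramana Rao problem on fair partitions of polygons. Karasev et al. (2014) and Blagojević and Ziegler (2014) approach them through power diagrams. For equal areas, the latter use a map $F(\mathbb R^2,k)\to\mathcal E(\alpha)$ given by optimal transport and a map back given by centroids. León and Ziegler (2015) develop the topology and semialgebraic structure of spaces of all convex partitions. For general $k$, we know of no earlier proof even that $\mathcal E(\alpha)$ is connected.

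Our contributions are as follows.

1. For planar items with no three collinear, a transition of at most $3n^2/2$ exchanges always exists and can be computed in polynomial time (Theorem 1).
2. In the plane, $\mathcal E(\alpha)$ is connected. For a polygon with polynomial density, it is homotopy equivalent to $F(\Omega,k)$ (Theorem 3). For equal-area partitions of a polygon, the two maps of Blagojević and Ziegler are homotopy inverses.
3. In $\mathbb R^3$, the existence of a transition is PSPACE-complete, and $\mathcal E(\alpha)$ can be disconnected (Theorem 4).

### 1.3 Outline

Section 2 describes our strategy and collects tools from the literature. Section 3 presents the overall transition in the plane, and Section 4 its main subroutine. Section 5 treats convex partitions, and Section 6 dimension three. We close with some open questions in Section 7.

## 2 The Main Strategy and Important Tools

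In the discrete setting, we sort the clusters into vertical strips. One cluster repeatedly takes an item to its left and gives up an item further right. A visibility argument closes this move to a cyclical exchange.

In the continuous setting, we allow holes between the cells and show that planar cells cannot jam: as long as they do not fill $\Omega$, they can all grow at once. In $\mathbb R^3$, clusters can block each other, and we use blocked clusters as obstacles.

### 2.1 Shared Separators

Two sets are *weakly separable* if they lie in opposite closed half-planes of some line. Clusterings $C,C'$ have *shared separators* if the sets $C_i\cup C_i'$ are pairwise weakly separable. This takes the place of a shared power diagram. We use two elementary facts.

- **(W1)** If no three items are collinear, then disjoint, weakly separable sets of items have disjoint hulls. Indeed, the hulls could only meet on the separating line, which contains at most two items.
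- **(W2)** Weak separability is preserved under limits of nonempty sets, since the separating lines have a convergent subsequence.

### 2.2 Visibility

A cluster is *uncovered* if its hull can be translated upward to infinity without meeting the hull of another cluster.

**Proposition 1 (Guibas and Yao 1980).** Every pairwise separable clustering in the plane has an uncovered cluster.

We also use standard properties of shortest paths; see Lee and Preparata (1984) and Pollack et al. (1989).

**Proposition 2.** Let $R$ be a closed simple polygon.

1. Any two points of $R$ are joined by a unique shortest path in $R$. It is polygonal, bends only at reflex vertices of $R$, and depends continuously on its endpoints.
2. A shortest path to an interior point remains a shortest path when its last segment is prolonged to $\partial R$.
3. Let $q\in R$, and let the segment $xy$ lie in $R$. The union of the shortest paths from $q$ to the points of $xy$ contains the shortest path between any two of its points.
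4. If the segments $vx$ and $xy$ lie in $R$, then the shortest path from $v$ to $y$ lies in the triangle $vxy$.

### 2.3 Topology

**Proposition 3.** Let $Y$ be a compact semialgebraic set.

1. If $f:Y\to\mathbb R$ is continuous and semialgebraic with maximum $1$, then $\{f=1\}$ is a deformation retract of $\{f\ge t\}$ for $t<1$ close to $1$. This follows from the triangulability of $f$ (Shiota 1997).
2. The quotient of $Y$ by a closed semialgebraic equivalence relation is homeomorphic to a compact semialgebraic set (van den Dries 1998, Chapter 10).
3. A continuous surjection from $Y$ onto a compact semialgebraic set is a homotopy equivalence if all fibers are contractible and locally contractible (Smale 1957, together with Whitehead's theorem).

## 3 The Overall Transition

In this section and the next, $X\subset\mathbb R^2$ has no three collinear items. After a shear, the items have distinct first coordinates. In a *strip clustering*, every cluster is an interval of their left-to-right order.

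Our subroutine AlgoMoveLeft, devised in Section 4, turns an uncovered cluster $A$ into the set of the $|A|$ leftmost items. It uses only cyclical exchanges.

> **Algorithm 1.** Transition from $C^s$ to $C^t$.
>
> 1. Starting from $C^s$, repeatedly choose a cluster that is uncovered among the remaining ones, call AlgoMoveLeft on the remaining clusters, and set the chosen cluster aside. This gives a strip clustering $S^s$. Obtain $S^t$ from $C^t$ in the same way.
> 2. Continue from $S^s$. While two neighboring clusters appear in the opposite order in $S^t$, call AlgoMoveLeft on these two, with the right one as $A$.
> 3. While some cluster $i$ is larger than in $S^t$, choose a cluster $j$ that is smaller than in $S^t$. Each cluster from $i$ up to, but not including, $j$ passes its outermost item on the side of $j$ to its neighbor on that side.
> 4. Return the sequence from $C^s$ to $S^t$, followed by the reversed sequence from $C^t$ to $S^t$.

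**Theorem 1.** Let $X$ consist of $n$ items in the plane, no three collinear. Let $C^s,C^t$ be pairwise separable clusterings of $X$ with $k$ clusters. Algorithm 1 runs in polynomial time and returns a sequence from $C^s$ to $C^t$ with the following properties:

1. all clusterings are pairwise separable;
2. consecutive clusterings differ by a single cyclical or sequential exchange;
3. consecutive clusterings have shared separators;
4. the size of each cluster changes monotonically;
5. there are at most $3n^2/2$ exchanges.

*Proof.* We use the properties of AlgoMoveLeft proved in Theorem 2 below. An uncovered cluster exists in line 1 by Proposition 1, and in line 2 every cluster is uncovered. Each call acts on an interval of items, and vertical lines separate the other clusters from this interval and from each other. So lines 1 and 2 satisfy properties 1 to 3, and they do not change any size.

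Each step of line 3 is a sequential exchange between strip clusterings. Vertical lines through the moved items, and between the other strips, are shared separators. The step brings two sizes closer to their targets and preserves the others. This gives properties 1 to 4, and line 3 ends at $S^t$ after at most $n$ steps.

By Theorem 2, moving a cluster of size $a$ past $b$ other items takes at most $ab$ exchanges. Each of the two runs of line 1 therefore takes at most $\sum_{i<j}|C_i||C_j|\le\binom n2$ exchanges. The same bound holds for line 2, where each pair of clusters is transposed at most once. The total is at most $3\binom n2+n\le 3n^2/2$. ∎

## 4 A Transition of One Cluster to the Left

Let $A$ be an uncovered cluster that does not consist of the $|A|$ leftmost items. For $0\le\theta<\pi$, let
$$u(\theta)=(-\sin\theta,\cos\theta),\qquad K(\theta)=\operatorname{conv}A+\operatorname{cone}\{u(0),u(\theta)\}.$$
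These sets increase with $\theta$. The set $K(0)$ meets no other hull, while for $\theta$ close to $\pi$ the set $K(\theta)$ contains every item to the left of the rightmost item of $A$. So there is a smallest $\theta^*\in(0,\pi)$ for which $K=K(\theta^*)$ meets the hull of another cluster $B$. Let $V\subseteq A$ be the vertex set of $K$. We record three properties.

**(K1)** *$K$ is weakly separable from every cluster other than $A$.* This follows from (W2).

**(K2)** *$K$ contains an item $p\in B$ that lies strictly to the left of all of $V$.*

A common point of $K$ and $\operatorname{conv}B$ belongs to no $K(\theta)$ with $\theta<\theta^*$. Hence it lies in the relative interior of the unbounded edge $a+\mathbb R_{\ge0}u(\theta^*)$ of $K$, where $a$ is the leftmost vertex of $K$. A line that weakly separates $K$ and $B$ must contain this edge. This line meets $\operatorname{conv}B$ in a face that avoids $a$. The face therefore lies in the open edge, and we take $p$ to be one of its items.

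**(K3)** *For $\theta<\theta^*$ close to $\theta^*$, the vertex set of $K(\theta)$ is $V$.* Indeed, the line through $a$ and $p$ contains no further item, and thus no edge of $\operatorname{conv}A$.

Cluster $A$ is going to take $p$. To compensate $B$, we grow a tree of compatible moves out of $V$.

**Definition 4 (Attachment).** An *attachment* is a list of distinct clusters $D_1,\dots,D_r$ other than $A$, together with items $v_s\in V\cup D_1\cup\dots\cup D_{s-1}$, such that the following sets are pairwise weakly separable: $K$, the sets $D_s\cup\{v_s\}$, and the unlisted clusters other than $A$.

By (K1), the empty list is an attachment.

> **Algorithm 2.** AlgoMoveLeft$(C,A)$. While $A$ does not consist of the $|A|$ leftmost items:
>
> 1. Compute $K$, $V$, $B$ and $p$.
> 2. Starting from the empty list, extend an attachment by one cluster at a time until it contains $B$.
> 3. Set $B_1=B$. Let $B_{h+1}$ be the cluster that owns the item attached to $B_h$, until $A$ is reached.
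> 4. Give each $B_h\neq A$ its attached item, and give $p$ to $A$.

**Theorem 2.** Let $C$ be a pairwise separable clustering of $n$ planar items with distinct first coordinates and no three collinear. Let $A$ be an uncovered cluster. Then AlgoMoveLeft runs in polynomial time and has the following properties:

1. each iteration is a cyclical exchange with shared separators;
2. the clustering stays pairwise separable, and $A$ stays uncovered;
3. there are at most $|A|(n-|A|)$ iterations.

*Proof.* We show in Lemma 1 that line 2 never gets stuck. An attached item belongs to $A$ or to an earlier cluster of the list. So line 3 runs through distinct clusters and ends with an item $p'\in V$, and line 4 is a cyclical exchange.

Let $C'$ be the new clustering and $A'=(A\setminus\{p'\})\cup\{p\}$. We have $A\cup A'\subseteq K$, and every other set $C_i\cup C_i'$ is contained in the corresponding set of the attachment. This proves property 1. By (W1), $C'$ is pairwise separable.

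Suppose that another hull of $C'$ contains a point $y$ vertically above a point $z\in\operatorname{conv}A'$. The upward ray from $z$ lies in $K$ and has $y$ in its relative interior. A line that weakly separates $K$ from this other cluster must therefore contain the ray. It supports both hulls, so it contains an item of each. This is impossible for a vertical line, which proves property 2.

By (K2), $p$ lies to the left of $p'$. So the sum of the left-to-right ranks of the items of $A$ decreases in every iteration. This sum ranges over an interval of length $|A|(n-|A|)$, which gives property 3.

Finally, $u(\theta^*)$ is the direction of a segment between two items, and line 2 can try all pairs of a cluster and an item. Each iteration thus needs polynomially many separation tests for convex polygons. ∎

It remains to justify line 2. The growth of an attachment resembles the construction of encompassing trees for disjoint segments (Bose et al. 2001; Hurtado et al. 2008). Here a vertex has to see an entire convex set.

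**Lemma 1.** An attachment that omits some cluster other than $A$ can be extended by one cluster.

*Proof.* Fix $\theta<\theta^*$ as in (K3). Let $K_0=K(\theta)$, let $K_s=\operatorname{conv}(D_s\cup\{v_s\})$, and let $U=K_0\cup\dots\cup K_r$. The set $U$ is connected and unbounded. It avoids the hulls of the omitted clusters, by the choice of $\theta^*$ and by (W1). Call the vertices of the sets $K_s$ *corners*. All corners lie in $V\cup D_1\cup\dots\cup D_r$.

Let $Q$ be a square with $X$ in its interior. Fix an omitted hull, and let $G$ be the component of $(\operatorname{int}Q)\setminus U$ that contains it. Edges of weakly separable sets do not cross. So the boundaries of the $K_s$ form a plane graph whose vertices are corners, and every edge has a corner as an end. Hence $\partial G$ contains a corner $q$.

For small $\delta>0$, let $N_\delta=U+[-\delta,\delta]^2$. Let $R_\delta$ be the closure of the component of $Q\setminus N_\delta$ that contains the fixed hull. The maximum-norm distance to $U$ is piecewise linear, so $\partial N_\delta$ has no self-contacts for small $\delta$. As $N_\delta$ is connected and meets $\partial Q$, the set $R_\delta$ is a simple polygon. It has three further properties.

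- Each reflex vertex of $R_\delta$ is a vertex of some $K_s+[-\delta,\delta]^2$, and so is within $2\delta$ of a corner.
- Each omitted hull lies in the interior of $R_\delta$ or outside $R_\delta$.
- The polygons $R_\delta$ exhaust $G$ as $\delta\to0$, so there are points $q_\delta\in\partial R_\delta$ that converge to $q$.

Apply Lemma 2 below to $R_\delta$, $q_\delta$ and the omitted hulls inside $R_\delta$. We obtain an omitted cluster $D$ and a point $v_\delta$ such that $\operatorname{conv}(D\cup\{v_\delta\})$ avoids $U$ and all other omitted hulls. Along a sequence $\delta\to0$, the cluster $D$ is constant and $v_\delta$ converges to a corner $v$. By (W2), $D\cup\{v\}$ is weakly separable from every $K_s$ and from every other omitted cluster.

There are finitely many pairs $(D,v)$, so one of them works for a sequence $\theta\to\theta^*$. By (W2), it also works for $K$. ∎

The last ingredient adapts the ordering argument of Guibas and Yao (1980) from parallel lines to shortest paths.

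**Lemma 2.** Let $A_1,\dots,A_m$, with $m\ge1$, be pairwise disjoint, nonempty, compact convex sets in the interior of a simple polygon $R$, and let $q\in\partial R$. Then there are an index $i$ and a point $v$, either $q$ or a reflex vertex of $R$, such that $\operatorname{conv}(A_i\cup\{v\})$ lies in $R$ and avoids all $A_j$ with $j\ne i$.

*Proof.* Traverse $\partial R$ once by a map $b:[0,1]\to\partial R$ with $b(0)=b(1)=q$. Let $\gamma_t$ be the shortest path from $q$ to $b(t)$, and let $T_i=\{t:\gamma_t\cap A_i\ne\emptyset\}$. By Proposition 2, $T_i$ is a nonempty compact subset of $(0,1)$.

We claim that $T_i$ is an interval. Suppose that $t_1<t<t_2$ with $t_1,t_2\in T_i$ and $t\notin T_i$. Two shortest paths from $q$ meet only in an initial subpath. So $A_i$ and final parts of $\gamma_{t_1}$ and $\gamma_{t_2}$ connect $b(t_1)$ to $b(t_2)$ without meeting $\gamma_t$. This is impossible, because $q,b(t_1),b(t),b(t_2)$ appear on $\partial R$ in this order.

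Each $\gamma_t$ meets each $A_i$ in a subpath, so it orders the sets that it meets. The parameters for which $A_i$ comes before $A_j$ form a closed set, and so do those with the opposite order. Hence the order is constant on the interval $T_i\cap T_j$.

Let $l_i=\min T_i$. Call $A_i$ *exposed* if it comes first on $\gamma_{l_i}$. The smallest of the $l_i$ yields an exposed set. Let $A=A_i$ be an exposed set with the largest $l_i$.

Suppose that some $A_j$ comes before $A$ on some path. Then $l_i\notin T_j$, so $l_j>l_i$ and $l_j\in T_i$. Among all such sets choose those with the smallest $l_j$, and among these the first on $\gamma_{l_j}$. Any set before it on $\gamma_{l_j}$ would also come before $A$, contrary to this choice. So $A_j$ is exposed, which contradicts the maximality of $l_i$.

Consequently, the union $\Phi$ of the shortest paths from $q$ to the points of $A$ avoids all other $A_j$. By Proposition 2(3), $\Phi$ contains the shortest path between any two of its points.

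Consider the points of $\Phi$ that are $q$ or a reflex vertex and that see some point of $A$. The start of the last segment of a shortest path from $q$ to $A$ is one of them. Choose such a point $v$ for which $\operatorname{conv}(A\cup\{v\})$ is inclusion-minimal.

Suppose that $v$ sees $x\in A$ but not $y\in A$. The last bend $v'$ of the shortest path from $v$ to $y$ is a reflex vertex in $\Phi$ that sees $y$. By Proposition 2(4), it lies in $\operatorname{conv}(A\cup\{v\})$. As $v$ is an extreme point of this hull and $v'\neq v$, this contradicts minimality. So $v$ sees all of $A$, and $\operatorname{conv}(A\cup\{v\})\subseteq\Phi$. ∎

## 5 Continuous Transitions between Convex Partitions

We now let $\Omega\subset\mathbb R^2$ and $k\ge2$. Following León and Ziegler (2015), we describe cells by one line for each pair of indices.

A *line system* $\ell$ consists of affine functions $\ell_{ij}=-\ell_{ji}$, for $i\ne j$, whose coefficient vectors have length one. Line systems form the compact manifold $M=(S^2)^{\binom k2}$. Let
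$$P_i(\ell)=\{x\in\Omega:\ell_{ij}(x)>0\text{ for all }j\ne i\},\qquad m_i(\ell)=\mu(P_i(\ell)),\qquad f(\ell)=\min_i\frac{m_i(\ell)}{\alpha_i}.$$
The cells are pairwise disjoint, but they may leave holes. The function $f$ is continuous and at most $1$. It equals $1$ exactly when the cells form an element of $\mathcal E(\alpha)$. We write $M_+=\{f>0\}$ and $M_t=\{f\ge t\}$.

We show that the topology of $M_t$ does not change as $t$ grows. This is the method of min-type Morse theory, as used for hard spheres by Baryshnikov et al. (2014). The point here is that there are no jammed configurations below the maximum.

We need the first variation of the masses. For $\ell\in M_+$, every line $\{\ell_{ij}=0\}$ passes through $\Omega$. An *edge* of $P_i(\ell)$ is a maximal segment of positive length in its boundary that lies on one of these lines. For such an edge $e$, let $J(e)$ be the set of all $j$ for which $\ell_{ij}$ vanishes on $e$.

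A tangent vector $h$ at $\ell$ moves the line $\{\ell_{ij}=0\}$ away from $P_i$ with normal speed $\hat h_{ij}=h_{ij}/\|\nabla\ell_{ij}\|$. On this line, $\hat h_{ij}=-\hat h_{ji}$ can be any affine function. The mass $m_i$ is locally Lipschitz on $M_+$, with one-sided directional derivative
$$m_i'(\ell;h)=\sum_{e\text{ edge of }P_i}\ \int_e\Big(\min_{j\in J(e)}\hat h_{ij}\Big)\rho\,ds.\tag{1}$$

To see this, remove discs of radius $r$ around the finitely many points in which distinct lines meet each other or $\partial\Omega$. Outside the discs, the boundary of the cell moves at the stated minimum speed. Inside them, the mass changes at rate $O(r)$. Now let $r\to0$.

Expression (1) is concave in $h$. It is also lower semicontinuous in $(\ell,h)$. Indeed, outside the discs, the edges for a nearby system run along the edges $e$, on lines with indices in $J(e)$. Their remaining parts have length $O(r)$.

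**Theorem 3.** Let $\Omega\subset\mathbb R^2$ be bounded, open and convex, and let $\rho$ be continuous and positive on $\overline\Omega$. For all positive $\alpha_1,\dots,\alpha_k$ with sum $1$, the following hold:

1. $\mathcal E(\alpha)$ is connected;
2. if $\Omega$ is a polygon and $\rho$ is a polynomial, for example a constant, then the map $c:\mathcal E(\alpha)\to F(\Omega,k)$ that sends the cells to their centroids is a homotopy equivalence.

*Proof.* We proceed in three steps.

*Step 1: The centroid map $c:M_+\to F(\Omega,k)$ is a homotopy equivalence.* Let $\beta:F(\Omega,k)\to M_+$ send a configuration $z$ to its system of perpendicular bisectors. The point $z_i$ and the centroid of its Voronoi cell lie in the same convex cell. So straight-line motion gives $c\circ\beta\simeq\mathrm{id}$.

Conversely, both $\ell_{ij}$ and $\beta(c(\ell))_{ij}$ are positive at the $i$-th centroid and negative at the $j$-th. Their normalized convex combinations therefore stay in $M_+$, and $\beta\circ c\simeq\mathrm{id}$.

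*Step 2: For $0<t<1$, the set $M_t$ is a deformation retract of $M_+$.* Let $0<f(\ell)<1$, and let $I(\ell)$ be the set of indices that attain the minimum in $f(\ell)$. Then
$$f'(\ell;h)=\min_{i\in I(\ell)}m_i'(\ell;h)/\alpha_i.$$
This is concave in $h$. It is lower semicontinuous in $(\ell,h)$, because $I(\ell')\subseteq I(\ell)$ for $\ell'$ near $\ell$.

The cells with indices in $I(\ell)$ have total mass at most $f(\ell)<1$. By Lemma 3 below, some $h$ satisfies $f'(\ell;h)>0$. By semicontinuity, a smooth extension of $h$ has this property near $\ell$. By concavity, a partition of unity combines these local fields into a smooth vector field $\xi$ on $\{0<f<1\}$ with $f'(\ell;\xi(\ell))>0$.

On each compact set $\{s\le f\le t\}$ with $s>0$, this derivative has a positive lower bound. So every trajectory of $\xi$ that starts below level $t$ reaches it at a unique finite time, which depends continuously on the starting point. Following the trajectories until this time gives the retraction.

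*Step 3: The level $t=1$.* Let $\pi:M_1\to\mathcal E(\alpha)$ send a line system to its cells. This map is continuous. It is also surjective: if $\ell$ separates the cells of $P\in\mathcal E(\alpha)$ in pairs, then $P_i\subseteq P_i(\ell)$, and the masses force equality.

The space $F(\Omega,k)$ is connected. By Steps 1 and 2, $M_1$ is thus a nested intersection of compact connected sets $M_t$, and so it is connected. This proves property 1.

Under the assumptions of property 2, $f$ is semialgebraic. By Proposition 3(1) and Step 2, the inclusion $M_1\subseteq M_+$ is a homotopy equivalence. Hence so is $c\circ\pi:M_1\to F(\Omega,k)$.

By Proposition 3(2), $\mathcal E(\alpha)$ is homeomorphic to a compact semialgebraic set. The fiber $\pi^{-1}(P)$ is a product with one factor for each pair $i<j$. This factor consists of the unit vectors in the cone of affine functions that are nonnegative on $P_i$ and nonpositive on $P_j$. The cone is closed, convex, nonzero and pointed, so the factor is homeomorphic to a compact convex set. By Proposition 3(3), $\pi$ is a homotopy equivalence. Therefore $c$ is one, too. ∎

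To complete the proof, we show that cells that do not fill $\Omega$ can all grow at once. This is where the dimension matters.

**Lemma 3.** Let $\ell\in M_+$, and let $I$ be a nonempty set of indices with $\sum_{i\in I}m_i(\ell)<1$. Then some $h$ satisfies $m_i'(\ell;h)>0$ for all $i\in I$.

*Proof.* Suppose not. If finitely many concave functions on a vector space are never all positive, then some nontrivial nonnegative combination of them is nowhere positive (Fan et al. 1957). So there are $\lambda_i\ge0$, with maximum $1$ and with $\lambda_i=0$ outside $I$, such that
$$\sum_i\lambda_i\,m_i'(\ell;h)\le0\qquad\text{for all }h.\tag{2}$$
Call $P_i$ a *top cell* if $\lambda_i=1$.

Let $e$ be an edge of a top cell $P_i$, and let $L$ be its line. For $j\in J(e)$, let $e_j$ be the edge of $P_j$ on $L$, or the empty set if there is none. These cells all lie on the other side of $L$, so the $e_j$ have disjoint relative interiors. We claim that one of the following holds:

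- $e$ is *covered*, that is, contained in the union of those $e_j$ with $\lambda_j=1$;
- $e$ is *overhung*, that is, each of its endpoints lies in the relative interior of some $e_j$.

Suppose that $e$ is not overhung. Choose an affine coordinate $x$ on $L$ such that $e=[0,1]$ and $0$ is interior to no $e_j$. For $N>0$ and $j\in J(e)$, put
$$\hat h_{ij}=\begin{cases}Nx&\text{if }e_j\subseteq(-\infty,0],\\ 1-x&\text{otherwise,}\end{cases}$$
and keep all other lines fixed.

By (1), the cell $P_j$ loses mass at a rate of at most $\int_{e_j}\max(\hat h_{ij},0)\,\rho\,ds$. In the first case, this is zero. In the second case, $e_j\subseteq[0,\infty)$, so only $e\cap e_j$ contributes. Thus (2) gives
$$\int_e\min(Nx,1-x)\,\rho\,ds\ \le\ \sum_{j\in J(e)}\lambda_j\int_{e\cap e_j}(1-x)\,\rho\,ds.$$
For $N\to\infty$, the left side tends to $\int_e(1-x)\rho\,ds$. Since all $\lambda_j\le1$, the edge $e$ must be covered. This proves the claim.

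Let $W$ be the closure of the union of the top cells, and let $\Gamma=\partial W\cap\Omega$. As $0<\mu(W)<1$, the set $\Gamma$ is a nonempty finite union of segments. A covered edge has $W$ on both sides, so these segments lie in overhung edges. An overhung edge has both endpoints in $\Omega$, and hence $\Gamma$ is compact.

Let $v$ be an extreme point of $\operatorname{conv}\Gamma$. Since $\Gamma$ bounds a region, at least two of its segments start at $v$. Since $v$ is extreme, they lie on different lines $L$ and $L'$.

The point $v$ belongs to an overhung edge on $L$. So it is interior to this edge or to an edge that overhangs it. In either case, some cell coincides near $v$ with an open half-plane bounded by $L$. In the same way, some cell coincides near $v$ with an open half-plane bounded by $L'$. These two cells are distinct and they overlap, a contradiction. ∎

In the setting of property 2, any two partitions are thus joined by a continuous transition. Two transitions with the same ends can be deformed into each other exactly when their centroids trace the same braid.

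For equal areas, consider the map that sends sites $s\in F(\mathbb R^2,k)$ to their equal-area power diagram. It is continuous (Blagojević and Ziegler 2014, Theorem 2.1). The centroids $c_i$ of its cells satisfy $(c_i-c_j)^T(s_i-s_j)>0$, so the sites can move linearly to the centroids without collision. Hence this map is a homotopy inverse of $c$.

## 6 Obstructions to Transitions in Dimension Three

Our obstacle is a twisted tetrahedron of six sticks, a shape used by Snoeyink and Stolfi (1994) for objects that cannot be taken apart by translation. Let $L_a=w_a+\mathbb Ru_a$, for $a=1,\dots,6$, be the lines
$$(0,0,\pm1)+\mathbb R(2,\pm1,0),\qquad(\pm1,0,0)+\mathbb R(0,2,\pm1),\qquad(0,\pm1,0)+\mathbb R(\pm1,0,2),$$
with equal signs within each line. The *cage* with center $o$ and parameters $\delta,\eta>0$ consists of the six *sticks*
$$T_a=\{o+\eta w_a+tu_a:|t|\le\delta\}.$$

A segment *pierces* a triangle if they cross transversally in a point of both relative interiors. This property is stable under small perturbations. In Lemma 4, we show that for small $\eta$ a stick cannot be extended to a point off its axis without being pierced by another stick.

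We reduce from the following problem.

**Proposition 4 (Gopalan et al. 2009).** Consider formulas in conjunctive normal form with at most three literals per clause. It is PSPACE-complete to decide whether two satisfying assignments are joined by flips of single variables through satisfying assignments. For even $N$, there are instances with $N$ variables and $O(N^2)$ clauses in which this is possible but needs at least $2^{N/2}$ flips.

**Theorem 4.** The following hold in $\mathbb R^3$:

1. deciding whether there is a transition between two pairwise separable clusterings of rational items is PSPACE-complete, even if all clusters have four items and no four items are coplanar;
2. for some constant $\gamma>0$ and infinitely many $n$, there are such instances in which a transition exists but needs at least $2^{n^\gamma}$ exchanges;
3. there are a positive polynomial density on a cube and masses $\alpha$ for which $\mathcal E(\alpha)$ is disconnected.

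*Proof.* A transition can be guessed and checked one step at a time, so the problem lies in PSPACE by Savitch's theorem. For hardness, take a formula in which no clause repeats a variable.

*Gadgets.* Each gadget has equally many clusters and *mobile items*, and a set of *legal pairs* of a cluster and a mobile item. In a *state*, every cluster holds one mobile item, and all these pairs are legal.

- A variable has $r\ge2$ clusters and mobile items, with a separate mobile item for each of its occurrences. Cluster $t$ may hold item $t$ or item $t+1$ modulo $r$. The two possible states represent the truth values, and they differ by one cyclical exchange.
- A clause has one cluster and one mobile item for each literal, and all pairs are legal. One of its clusters is the *selector*. Any two states of this gadget differ by one cyclical exchange.

For each occurrence of a variable, we declare a *conflict* between two legal pairs. One is the selector with the mobile item of this literal. The other is the pair that contains the variable's item for this occurrence when the literal is false. Each mobile item is in at most one conflict, and different conflicts involve different pairs of clusters.

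A state without conflicts is *valid*. It encodes a satisfying assignment. A cyclical exchange between valid states stays within one gadget, so it flips at most one variable.

Conversely, if two satisfying assignments differ by one flip, then every clause has a literal that is true in both. We can move the selectors to such literals and then perform the flip. Valid states with the same assignment are connected one clause at a time. So two valid states are connected exactly when their assignments are.

*Base points.* Choose an *anchor* $a_i\in\mathbb R^3$ for each cluster. For a conflict between pairs $(i,p)$ and $(j,p')$, choose a point $z$ and put $p=2z-a_i$ and $p'=2z-a_j$. Place the remaining mobile items freely. We call the anchors and mobile items *base points*, and we make all choices generically.

An affine dependency that holds identically in these choices and involves $p$ must involve $p'$ with the opposite coefficient. We have $p-p'=a_j-a_i$, and no other conflict has the same two anchors. Hence no three base points are collinear, and the only coplanar quadruples are those of the conflicts.

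For a legal pair $(i,p)$, call the segment $a_ip$ legal. Two legal segments with four distinct ends meet exactly when they are in conflict, and then they meet at their midpoints.

*Gadget items.* Replace each anchor by three items that form a small generic triangle with the anchor as its centroid. A legal pair now spans a thin *legal tetrahedron*, whose interior contains the open legal segment. Two legal tetrahedra without common items overlap in their interiors if they are in conflict, and are disjoint otherwise. A slight perturbation preserves this and leaves no four items coplanar.

Let $S$ be a set of four gadget items that is not the vertex set of a legal tetrahedron. Two of its base points span a segment that is not legal. This segment meets each legal segment in at most one point. If the anchor triangles are small enough, $\operatorname{conv}S$ therefore has an interior point $o_S$ outside all legal tetrahedra.

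*Cages.* Choose the points $o_S$ generically, so that the six lines $o_S+\mathbb Ru_a$ contain no gadget item and no other center. Place a cage at each $o_S$. Take $\delta$ so small that the cages lie in disjoint balls, each inside its $\operatorname{conv}S$, outside all legal tetrahedra, and away from the lines through the other centers.

By Lemma 4, we can then take $\eta$ so small that the following holds. For every stick $T$, and every gadget item or endpoint $y$ of another stick, the triangle $\operatorname{conv}(T\cup\{y\})$ is pierced by another stick of the cage of $T$.

Finally, replace each endpoint of each stick by two nearby items in general position. Choose them close enough to preserve all piercings, containments and disjointness. The four items of a stick form a cluster.

The construction has a constant number of stages. Each generic choice avoids polynomially many hypersurfaces of bounded degree, and can be made one coordinate at a time on a grid of polynomial size. Each smallness requirement consists of polynomially many semialgebraic conditions of bounded size on points already constructed. So rational coordinates of polynomial length can be computed in polynomial time.

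*Correctness.* Every valid state, together with the stick clusters, is a pairwise separable clustering. All sizes equal four, so a transition uses only cyclical exchanges. Consider one that starts at a valid state.

If a stick cluster receives an item $y$, it still has an item at each end, and so does every other stick cluster. Its new hull is then pierced by another hull. So no stick cluster takes part in the exchange.

Each gadget cluster therefore ends up with a set $S$ of four gadget items. This set must span a legal tetrahedron, since otherwise its hull contains a cage. The cluster keeps at least two of its own anchor items, so this tetrahedron belongs to one of its own legal pairs. Separability excludes conflicts, and the new clustering is again a valid state. Proposition 4 now gives properties 1 and 2.

*Convex partitions.* Take a single cage with $o=0$, $\delta=1$ and small $\eta$, inside a large cube $\Omega$. Put a small open ball around each of the twelve endpoints. By Lemma 4, we may assume the following: if six disjoint convex sets each meet the two balls of their own stick, then none of them meets any other ball.

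No $u_a$ is parallel to the plane $H=\{x+y+z=0\}$. So we may also assume that the two balls of each stick lie on opposite sides of $H$. By the Weierstrass theorem, some positive polynomial density gives each ball mass at least $0.08$. This leaves at most $0.04$ outside the balls.

Separate the hulls of the six pairs of balls by fifteen planes. This gives six disjoint convex cells, each containing its two balls. Add the remaining cells of the arrangement of these planes in $\Omega$. Let $\alpha$ be the masses of the resulting partition $P^0$.

Let $\mathcal G\subseteq\mathcal E(\alpha)$ consist of the partitions in which each of the first six cells meets both of its balls. This set is open and contains $P^0$. In a partition in $\mathcal G$, such a cell meets no other ball, and its mass is at least that of its own two balls. So it holds mass at least $0.04$ of each of them. Hence $\mathcal G$ is also closed.

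A partition into slabs parallel to $H$ with masses $\alpha$ is not in $\mathcal G$, because at most one slab has points on both sides of $H$. This proves property 3. ∎

It remains to verify the property of the cage.

**Lemma 4.** The sticks of a cage are pairwise disjoint. Fix $o$, $\delta$, an index $a$, and a compact set $Y$ that avoids the line $o+\mathbb Ru_a$. If $\eta$ is small enough, then for every $y\in Y$ another stick pierces $\operatorname{conv}(T_a\cup\{y\})$.

*Proof.* The maps $(x,y,z)\mapsto(z,x,y)$ and $(x,y,z)\mapsto(x,-y,-z)$ generate a group that permutes the six lines transitively. So it suffices to consider $L_1=(0,0,1)+\mathbb R(2,1,0)$.

The projection $(\xi,\zeta)=(x-2y,\,z-1)$ sends $L_1$ to the origin. It sends the other five lines to
$$\zeta=-2,\qquad\pm\xi-4\zeta=3,\qquad\pm2\xi+\zeta=3.$$
None of these contains the origin, which proves disjointness. The last four enclose the bounded quadrilateral
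$$|\xi|-4\zeta<3,\qquad2|\xi|+\zeta<3,$$
which contains the origin. Hence every open half-plane bounded by $L_1$ is crossed transversally by another of the lines, within a bounded distance of $0$.

For small $\eta$, all triangles $\operatorname{conv}(T_a\cup\{y\})$ with $y\in Y$ contain a half-disc of a fixed radius around $o+\eta w_a$. After scaling by $\eta$, the crossing just found lies within $O(\eta)$ of $o$. So it is interior to both the triangle and the other stick. ∎

## 7 Conclusion

In the plane, transitions with controlled cluster sizes do not depend on power diagrams. They exist between all pairwise separable clusterings of items in general position. For equal-area partitions of a polygon, power diagrams already carry the homotopy type of the space of all convex partitions. In dimension three, the restriction to LSAs made by Borgwardt, Happach and Zirkelbach cannot simply be dropped. Several questions remain.

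First, we do not know whether the quadratic bound of Theorem 1 is tight. The linear bound of Houle et al. for matchings suggests that there is room for improvement.

Second, our intermediate clusterings are pairwise separable, but their separating lines may leave holes, even if those of $C^s$ and $C^t$ do not. It would be useful to have a polynomial bound for transitions in which every clustering is induced by a convex partition.

Third, we use semialgebraicity only in the last step of the proof of Theorem 3. For other planar domains and densities we obtain connectivity, and the homotopy type is left open.

Finally, the disconnected space in Theorem 4 has a nonuniform density and unequal masses. We do not know whether the partitions of a convex body in $\mathbb R^3$ into convex cells of equal volume always form a connected space.
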